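# The Dobrushin–Shlosman condition and systematic scan, without matrix balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\alpha'$ be the maximum total influence of a site in a finite spin system with $n$ sites and single-site updates. Dyer, Goldberg and Jerrum used matrix balancing to prove that systematic scan is rapidly mixing when $\alpha'<1$. We give a short proof that uses only coupling and the triangle inequality. For each site, we take the largest probability of a disagreement there at any time from the end of the $k$th scan onwards. The sum of these maxima shrinks by a factor $\alpha'$ from one $k$ to the next. Hence the distance from stationarity after $t$ scans is at most $n(\alpha')^t$, which improves the original bound and is asymptotically sharp. The proof applies to any fixed sequence of rounds in which each round updates every site. We also derive the same authors' results on the spectral gap, on matrix norms, and on two cases with total influence at most 1.

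## 1 Introduction

Let $[n]=\{1,\dots,n\}$ be a set of *sites* and $C$ a finite set of *spins*. The set of *configurations* is $\Omega^+=C^n$, and $x(j)$ is the spin that $x$ gives to site $j$. For our purposes, a *spin system* is a probability distribution $\pi$ on $\Omega^+$ together with a transition matrix $P^{[j]}$ on $\Omega^+$ for each site $j$, such that

1. $P^{[j]}$ never changes the spin at any site other than $j$, and
2. $\pi P^{[j]}=\pi$.

The updates need not be reversible, and $\pi$ need not have full support. A standard example is the *heat-bath* dynamics for $q$-colourings of a graph whose maximum degree is less than $q$. There $\pi$ is uniform on proper colourings, and $P^{[j]}$ gives vertex $j$ a uniformly random colour from those missing at its neighbours.

*Systematic scan* is the Markov chain $\mathcal M_\to$ with transition matrix $P_\to=P^{[1]}\cdots P^{[n]}$. The numbering of the sites is arbitrary, so this covers every scan order. The forward-and-back scan $\mathcal M_{\to\leftarrow}$ has transition matrix $P_{\to\leftarrow}=P^{[1]}\cdots P^{[n]}P^{[n]}\cdots P^{[1]}$. For a chain $\mathcal M$ with transition matrix $P$, put
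$$\tau_x(\mathcal M,\varepsilon)=\min\{t>0:\mathrm{d_{TV}}(P^t(x,\cdot),\pi)\le\varepsilon\},\qquad \tau(\mathcal M,\varepsilon)=\max_{x\in\Omega^+}\tau_x(\mathcal M,\varepsilon).$$
Throughout, $\mathrm{d_{TV}}$ is total variation distance, $0<\varepsilon<1$, and logarithms are natural.

Write $\mu_j(x,\cdot)$ for the law of the new spin at $j$ when $P^{[j]}$ is applied to $x$. The *influence* of $i$ on $j$, where $i=j$ is allowed, is
$$\rho_{i,j}=\max\{\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(y,\cdot)): x,y\in\Omega^+\text{ agree at all sites other than } i\}.$$
The maximum total influences *on* a site and *of* a site are, respectively,
$$\alpha=\max_j\sum_i\rho_{i,j}\qquad\text{and}\qquad\alpha'=\max_i\sum_j\rho_{i,j}.$$
The inequality $\alpha<1$ is the Dobrushin condition [5], and $\alpha'<1$ is the Dobrushin–Shlosman condition [6]. Any $n\times n$ matrix $R$ with $R_{i,j}\ge\rho_{i,j}$ for all $i,j$ is called a *dependency matrix*.

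The main theorem of Dyer, Goldberg and Jerrum [7, Theorem 1] states that, if $\alpha'<1$, then
$$\tau(\mathcal M_\to,\varepsilon)\le\frac{2}{1-\alpha'}\log\frac{4n^2}{(1-\alpha')\varepsilon}.\tag{1}$$
The difficulty is that a scan can increase the expected Hamming distance between two copies of the chain. Their proof therefore puts weights on the sites. It enlarges the dependency matrix to an irreducible one, obtains weights from the Perron–Frobenius theorem, and bounds the smallest weight from below. It then proves a weighted contraction by induction along the scan.

Hayes [10] used ideas from [7] to treat systematic scan when the spectral norm of a dependency matrix is less than 1. Dyer, Goldberg and Jerrum [8] then treated every matrix norm, and so obtained a second proof for $\alpha'<1$. Their construction of the weights is shorter there, but it still applies Perron–Frobenius to a perturbed matrix [8, Lemma 15]. Recently, Blanca and Rafid [3] proved $O(\log n)$ mixing of systematic scan from approximate tensorization of entropy. Their theorem assumes heat-bath updates, bounded degree and bounded marginals, so it does not contain (1).

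This paper gives a proof with no weights. Call a finite sequence of sites a *round* if it contains every site at least once. A scan is a round, and so is a forward-and-back scan. All sequences of updates below are fixed in advance, but different rounds may use different orders.

**Theorem 1** *Suppose $\alpha'<1$. From any initial configuration, the distribution after any $t\ge1$ rounds is within total variation distance $n(\alpha')^t$ of $\pi$. In particular, both $\tau(\mathcal M_\to,\varepsilon)$ and $\tau(\mathcal M_{\to\leftarrow},\varepsilon)$ are at most*
$$\left\lceil\frac{1}{1-\alpha'}\log\frac n\varepsilon\right\rceil .$$

This quantity is at most $(1-\alpha')^{-1}\log(en/\varepsilon)$, which is less than half of the right-hand side of (1). So Theorem 1 contains Theorem 1 and Corollary 2 of [7]. It also contains the extension, noted in [7], to update sequences that have $t$ scans as a subsequence, since such a sequence splits into $t$ rounds.

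The whole proof is in Sections 2.1–2.3, and its ingredients have a history. The coupling and its one-step inequality are standard in Dobrushin's theory; see, for example, Wang and Wu [12, Section 3.1] or Mitliagkas and Mackey [11]. A path-coupling version appears in [7, Section 7], where a maximum over *sites* gives the bound $n\alpha^t$. We take a maximum over *later times*, separately at each site, and then sum over sites.

Induction on bounds that hold from some time onwards is familiar from asynchronous iteration in numerical analysis [1, 2, 4]. The argument is also related to Föllmer's method of estimates [9], which improves a vector of bounds on the difference between two Gibbs measures by repeatedly applying the influence matrix. Our contribution is the observation that this kind of induction makes the weights of [7, 8] unnecessary. We are not aware of an earlier proof of the bound $n(\alpha')^t$.

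The remaining results are by-products, and none is needed for Theorem 1. The first makes no assumption on the size of the influences. Let $\mathbf 1$ be the all-ones column vector and let $J=\mathbf 1\mathbf 1^{T}$.

**Theorem 2** *Let $R$ be a dependency matrix. From any initial configuration, the distribution after any $t\ge1$ rounds is within total variation distance $\mathbf 1^TR^t\mathbf 1$ of $\pi$. This is at most $\|J\|\,\|R\|^t$ for every submultiplicative norm on $n\times n$ matrices.*

When $\|R\|<1$, this gives the mixing bound of [8, Lemma 2] without its factor $(1-\|R\|)^{-1}$ inside the logarithm. The next result strengthens [7, Theorem 3], which gives a gap of $(1-\alpha')/2$ when the second eigenvalue and its eigenvector are real.

**Theorem 3** *Suppose $\alpha'<1$. Then 1 is a simple eigenvalue of $P_\to$, and every other eigenvalue, real or complex, has modulus at most $\alpha'$.*

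Theorems 2 and 3 are proved in Sections 2.4 and 2.5. Section 3 shows that the distance bound in Theorem 1 and the eigenvalue bound in Theorem 3 are sharp.

Section 4 considers two cases in which the total influence may equal 1. As in [7], a matrix has *precision* $N$, for a positive integer $N$, if its entries are integer multiples of $1/N$. The *components* of a symmetric dependency matrix $R$ are those of the graph with an edge $\{i,j\}$ whenever $R_{i,j}>0$.

**Theorem 4** *Let $R$ be a symmetric dependency matrix of precision $N$. Assume that no row sum exceeds 1, and that each component contains a site with row sum below 1. Then, from any initial configuration, the distribution after any $t\ge1$ rounds is within total variation distance $n(1-1/(Nn^2))^t$ of $\pi$. In particular, both $\tau(\mathcal M_\to,\varepsilon)$ and $\tau(\mathcal M_{\to\leftarrow},\varepsilon)$ are at most $\lceil Nn^2\log(n/\varepsilon)\rceil$.*

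**Theorem 5** *For heat-bath updates with $q=2\Delta$ colours on a connected $n$-vertex graph of maximum degree $\Delta\ge2$, every proper colouring $x$ satisfies*
$$\tau_x(\mathcal M_{\to\leftarrow},\varepsilon)\le\left\lceil25\Delta n^2\log\frac1{\varepsilon\pi(x)}\right\rceil .$$

These imply Theorems 4 and 5 of [7], which have $n^3$ and $n^3\log n$, respectively, in place of $n^2$. For colourings, a factor of $n$ was already saved in [8, Corollary 52], and [3] gives a much stronger bound for $\mathcal M_\to$ when $\Delta\ge3$ is fixed. Theorem 5 is included for its short derivation.

## 2 Mixing when the influence of a site is small

We use the coupling lemma: if $X$ and $Y$ take values in a finite set and have laws $\nu$ and $\nu'$, then $\Pr(X\ne Y)\ge\mathrm{d_{TV}}(\nu,\nu')$, and some joint law (a *maximal coupling*) attains equality.

### 2.1 The effect of one update

Fix a sequence of sites $j_1,\dots,j_T$ consisting of $t$ rounds. Let round $k$ end at step $T_k$, so that $0=T_0<T_1<\dots<T_t=T$. Let $X_0$ be the given initial configuration, and draw $Y_0$ from $\pi$. At step $s$, update site $j_s$ in both copies, coupling the two new spins maximally. Then $Y_s$ has law $\pi$ for every $s$. Put
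$$p_s(j)=\Pr\big(X_s(j)\ne Y_s(j)\big).$$

We can pass from any configuration $x$ to any other configuration $y$ by changing the sites where they differ one at a time. The triangle inequality therefore gives
$$\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(y,\cdot))\le\sum_{i:\,x(i)\ne y(i)}\rho_{i,j}.$$
Taking $(x,y)=(X_{s-1},Y_{s-1})$ and averaging, we get
$$p_s(j)\le\sum_ip_{s-1}(i)\,\rho_{i,j}\qquad\text{if } j=j_s.\tag{2}$$
If $j\ne j_s$, then $p_s(j)=p_{s-1}(j)$.

### 2.2 The effect of one round

For $0\le k\le t$, define
$$m_k(j)=\max_{T_k\le s\le T}p_s(j).$$

**Lemma 6** *For $1\le k\le t$ and every site $j$, we have $m_k(j)\le\sum_im_{k-1}(i)\,\rho_{i,j}$.*

*Proof.* Let $T_k\le s\le T$, and let $r$ be the last step up to and including $s$ at which $j$ is updated. Round $k$ updates $j$, so $r$ exists and $r-1\ge T_{k-1}$. By (2),
$$p_s(j)=p_r(j)\le\sum_ip_{r-1}(i)\,\rho_{i,j}\le\sum_im_{k-1}(i)\,\rho_{i,j}.\qquad\square$$

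### 2.3 Summing over the sites – proof of Theorem 1

Summing Lemma 6 over $j$ gives $\sum_jm_k(j)\le\alpha'\sum_im_{k-1}(i)$. Each $m_0(i)$ is a probability, so $\sum_im_0(i)\le n$. The distance between the law of $X_T$ and $\pi$ is therefore at most
$$\Pr(X_T\ne Y_T)\le\sum_jm_t(j)\le n(\alpha')^t.$$
Finally, $n(\alpha')^t\le ne^{-(1-\alpha')t}\le\varepsilon$ once $t\ge(1-\alpha')^{-1}\log(n/\varepsilon)$. $\square$

### 2.4 Other norms – proof of Theorem 2

View $m_k$ as a row vector. Componentwise, $m_0\le\mathbf 1^T$, and Lemma 6 gives $m_k\le m_{k-1}R$. Since $R$ is nonnegative, it follows that $\Pr(X_T\ne Y_T)\le m_t\mathbf 1\le\mathbf 1^TR^t\mathbf 1$. For the second assertion, take norms in the identity $(\mathbf 1^TR^t\mathbf 1)J=JR^tJ$ and divide by $\|J\|$. $\square$

### 2.5 The eigenvalues – proof of Theorem 3

The following fact is standard.

**Lemma 7** *Let $P$ be a transition matrix on a finite set, with stationary distribution $\pi$. Suppose that $\mathrm{d_{TV}}(P^t(x,\cdot),\pi)\le K\theta^t$ for all $x$ and all $t\ge1$, where $K,\theta\ge0$. Then every eigenvalue of $P$ on the space of complex functions with $\pi$-mean zero has modulus at most $\theta$.*

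*Proof.* Let $Pf=\beta f$, where $f\ne0$ has mean zero, and choose $x$ to maximise $|f(x)|$. Then
$$|\beta|^t|f(x)|=\Big|\sum_y\big(P^t(x,y)-\pi(y)\big)f(y)\Big|\le2K\theta^t|f(x)|.$$
Take $t$th roots and let $t\to\infty$. $\square$

The space of functions on $\Omega^+$ is the direct sum of the constants and the mean-zero functions, and $P_\to$ preserves both summands. So Theorem 3 follows from Theorem 1 and Lemma 7.

### 2.6 Remarks – the maximum over time

The expected Hamming distance need not contract in a scan, as Wang and Wu observed for a Gaussian analogue [12, Remark 3.3]. For a finite example, take two sites with two spins. Let an update copy the other site's spin with probability $a\in(0,1)$, and otherwise choose a uniform spin. This is heat-bath dynamics for an Ising model, with $\alpha'=a$. A single disagreement at site 2 produces $a+a^2$ expected disagreements after one scan, which exceeds 1 when $a=2/3$.

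The growth occurs because an update reads some spins written in the current scan and others written in the previous one. The vector $m_{k-1}$ bounds the disagreement probabilities for both kinds, so the order of the updates drops out. Taking the maximum costs nothing at the start of the induction, because probabilities never exceed 1.

## 3 An example where the bounds are sharp

**Observation 8** *For every $n\ge1$, $a\in(0,1)$ and $\delta\in(0,1)$, there is an $n$-site spin system with $\alpha'=a$ such that $a$ is an eigenvalue of $P_\to$, and $\mathrm{d_{TV}}(P_\to^t(x,\cdot),\pi)\ge(1-\delta)na^t$ for all $x$ and all sufficiently large $t$.*

Take $q\ge2$ spins and let $\pi$ be uniform. Let $P^{[j]}$ do nothing with probability $a$, and otherwise resample the spin at $j$ uniformly. Then $\rho_{j,j}=a$ and all other influences vanish. Any nonzero mean-zero function of $x(1)$ is an eigenvector of $P_\to$ with eigenvalue $a$.

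Consider the set of configurations that differ from $x$ at every site. Its probability is $(1-1/q)^n$ under $\pi$, and $(1-1/q)^n(1-a^t)^n$ under $P_\to^t(x,\cdot)$. As $t\to\infty$, the difference is asymptotic to $(1-1/q)^n\,na^t$. It suffices to choose $q$ with $(1-1/q)^n>1-\delta$.

## 4 Two cases with total influence at most 1

### 4.1 Symmetric dependency matrices – proof of Theorem 4

We bound the eigenvalues of $R$ by the usual path argument. Let $r_i$ be the sum of row $i$, and let $v$ be a real vector of Euclidean length 1. By symmetry of $R$,
$$1-v^TRv=\sum_i(1-r_i)v_i^2+\sum_{i<j}R_{i,j}(v_i-v_j)^2.$$
Every coefficient on the right is either 0 or at least $1/N$. Choose $i_0$ with $v_{i_0}^2\ge1/n$. Then choose a simple path $i_0,\dots,i_\ell$ in its component with $r_{i_\ell}<1$, where $0\le\ell\le n-1$. By Cauchy–Schwarz,
$$1-v^TRv\ge\frac1N\Big(v_{i_\ell}^2+\sum_{k=1}^{\ell}(v_{i_{k-1}}-v_{i_k})^2\Big)\ge\frac{v_{i_0}^2}{N(\ell+1)}\ge\frac1{Nn^2}.$$
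Since $R$ is nonnegative, applying this to $(|v_1|,\dots,|v_n|)$ gives $|v^TRv|\le1-1/(Nn^2)$. Thus every eigenvalue of the symmetric matrix $R$ has modulus at most $1-1/(Nn^2)$. It follows that $\mathbf 1^TR^t\mathbf 1\le n(1-1/(Nn^2))^t$, and Theorem 2 completes the proof. $\square$

### 4.2 Colourings with $2\Delta$ colours – proof of Theorem 5

We follow the idea in [7] of conditioning on the colour of vertex $n$. An orthogonal decomposition replaces the Markov chain decomposition and comparison theorems used there.

Let $G$ be the graph and $\Omega$ its set of proper colourings. Let $\Omega_c$ be the set of those that give colour $c$ to vertex $n$. We work in the real space $L^2(\Omega,\pi)$, with norm $\|\cdot\|$. Each $P^{[j]}$ is a conditional expectation on this space, and hence an orthogonal projection. Put
$$Q=P^{[n-1]}\cdots P^{[1]},\qquad g=\frac1{\Delta n^2},$$
so that $P_{\to\leftarrow}=(P^{[n]}Q)^*(P^{[n]}Q)$.

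Let $f$ have mean zero and norm 1. Write $f=u+h$, where $u$ is the conditional expectation of $f$ given the colour of $n$. Then $Qu=u$. Both $h$ and $Qh$ have mean zero on every $\Omega_c$, so both are orthogonal to $u$.

#### 4.2.1 An upper bound on $\|Qh\|$

Fixing colour $c$ at vertex $n$ gives a spin system on the other $n-1$ vertices, whose distribution is uniform on $\Omega_c$. Recolouring one neighbour of $j$ adds at most one available colour at $j$ and removes at most one. Call the two sets of available colours $L$ and $L'$, with $|L|\ge|L'|\ge\Delta$. The uniform distributions on them are at distance $|L\setminus L'|/|L|\le1/\Delta$.

Hence the adjacency matrix of $G-n$, divided by $\Delta$, is a symmetric dependency matrix of precision $\Delta$ with row sums at most 1. As $G$ is connected, each component contains a neighbour of $n$, whose row sum is below 1.

One application of $Q^*Q$ is a round of this system. By Theorem 4 and Lemma 7, the eigenvalues of $Q^*Q$ on the mean-zero functions on $\Omega_c$ are at most $1-g$. This operator is self-adjoint, so summing over $c$ gives
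$$\|Qh\|^2\le(1-g)\|h\|^2.\tag{3}$$

#### 4.2.2 An upper bound on $\|P^{[n]}u\|$

Draw a colouring from $\pi$ and update vertex $n$. Let $\kappa$ be the probability that its colour is unchanged, so that $\kappa\le1/\Delta\le1/2$. By symmetry among the colours, the old colour is uniform. Given the old colour, the new one equals it with probability $\kappa$, and is otherwise uniform on the remaining $q-1$ colours. Since $u$ is a mean-zero function of the colour of $n$,
$$\|P^{[n]}u\|^2=\langle u,P^{[n]}u\rangle=\Big(\kappa-\frac{1-\kappa}{q-1}\Big)\|u\|^2\le\frac12.\tag{4}$$

#### 4.2.3 Combining the two bounds

If $\|h\|\ge1/5$, then (3) gives
$$\|P^{[n]}Qf\|^2\le\|Qf\|^2=\|u\|^2+\|Qh\|^2\le1-g/25.$$
If $\|h\|<1/5$, then (4) gives
$$\|P^{[n]}Qf\|^2\le\big(\|P^{[n]}u\|+\|h\|\big)^2\le\Big(\frac1{\sqrt2}+\frac15\Big)^2<\frac{24}{25}\le1-g/25.$$
So $P_{\to\leftarrow}$ has operator norm at most $1-g/25$ on mean-zero functions.

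Now let $f_x=1_{\{x\}}/\pi(x)-1$, which has mean zero and norm at most $\pi(x)^{-1/2}$. Since $P_{\to\leftarrow}$ is self-adjoint, $(P^t_{\to\leftarrow}f_x)(y)=P^t_{\to\leftarrow}(x,y)/\pi(y)-1$. By Cauchy–Schwarz,
$$2\,\mathrm{d_{TV}}(P^t_{\to\leftarrow}(x,\cdot),\pi)\le\|P^t_{\to\leftarrow}f_x\|\le e^{-gt/25}\,\pi(x)^{-1/2}.$$
This is at most $\varepsilon$ when $t\ge25\Delta n^2\log(1/(\varepsilon\pi(x)))$. $\square$
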